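# Tangent Space Based Extensions of Low Rank Matrices and the Maximum Sphericity of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sphericity of a graph is the least dimension in which it is the intersection graph of congruent balls. The largest sphericity of a graph on $N$ vertices was known to lie between about $N/2$ and $N$, and the sphericity of $K_{n,n}$ between $n$ and $3n/2$. We prove that every graph on $N$ vertices has sphericity at most $\lfloor(3N-2)/4\rfloor$, and that $K_{n,n}$ has sphericity exactly $\lceil 3n/2\rceil-1$ for $n\ge2$. This determines the maximum exactly when $N\not\equiv1\pmod 4$, and to within one otherwise. The upper bound treats an embedding as a low rank matrix in an orthant and replaces the rank constraint by a tangent space. The lower bound comes from an exact reduction of complete bipartite graphs to spherical codes.

## 1 Introduction

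Graphs that record which pairs of points are close arise in several areas. They describe contacts in molecular conformation [2] and similarities in data analysis [3]. In complexity theory, they relate the closest pair problem to its bichromatic version [4]. In each case one wants to realize the graph in few dimensions.

The *sphericity* $\operatorname{sph}(G)$ of a finite graph $G$ [2], [5] is the least $d$ for which there are points $p_i\in\mathbb R^d$, one for each vertex, such that for $i\ne j$,
$$
\|p_i-p_j\|<1\ \text{ if } ij\in E(G),\qquad \|p_i-p_j\|>1\ \text{ otherwise.}\tag{1}
$$
By rescaling, one may allow equality in one of the two conditions. Write $\operatorname{sph}(N)$ for the largest sphericity of a graph on $N$ vertices.

For the maximum norm, Roberts [6] showed in 1969 that the corresponding maximum is $\lfloor 2N/3\rfloor$. The Euclidean problem has remained open. Maehara [5] proved that $\operatorname{sph}(G)\le N-\omega(G)$ for noncomplete $G$, where $\omega$ is the clique number. For a related inner product dimension, Reiterman, Rödl and Šiňajová [7] obtained the upper bound $N-\sqrt N$ and a linear lower bound for most graphs. To my knowledge, no bound $\operatorname{sph}(N)\le cN$ with $c<1$ was known.

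The best lower bound, about $N/2$, came from $K_{n,n}$, whose sphericity was itself undetermined. It lies between $n$ and $3n/2$ [8], [9], and this gap is recorded again in [4]. Frankl and Maehara [10] proved the lower bound $1.286n-1$ under the additional requirement that all edges have length exactly one.

In [1], Song, Ng and Jiang compute matrices that are both nonnegative and of low rank. They carry out each correction in a tangent space of the fixed rank manifold and then return to the manifold, at the price of an error of higher order. Their purpose is to save computation. Here the same idea is used to prove that low rank matrices with prescribed signs exist.

### 1.1 The Contribution

We prove that
$$
\operatorname{sph}(N)\le f(N):=\Big\lfloor\frac{3N-2}{4}\Big\rfloor=N-1-\Big\lfloor\frac{N+1}{4}\Big\rfloor,
$$
and that $K_{n,n}$ attains this bound for $N=2n\ge4$. Thus both gaps are closed, apart from an uncertainty of one in $\operatorname{sph}(N)$ when $N\equiv1\pmod4$.

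Several ingredients have earlier sources. The embedding of a complete bipartite graph on two orthogonal spheres is due to Maehara [8], [9]. Perturbing zero entries along a fixed rank manifold also underlies the strong Arnold property [11]. Spectral arguments for sphericity appear in [3], [4]. The lower bound below uses Chandrasekaran's pivoting procedure [12] and Lovász's partition argument [13].

Section 2 gives the matrix formulation and the construction. Section 3 states and proves the main theorem. Section 4 contains applications, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Low Rank Matrices in an Orthant

For distinct vertices of $G$, put $S_{ij}=1$ if they are adjacent and $S_{ij}=-1$ otherwise. Let $0<\tau<1$. A *$\tau$-model* of $G$ is a family of unit vectors $u_i$ with
$$
S_{ij}\big(\langle u_i,u_j\rangle-\tau\big)>0\qquad(i\neq j).
$$
Let $\delta(G)$ be the least $d$ such that $G$ has a $\tau$-model in $\mathbb R^d$ for every $\tau\in(0,1)$. The graph with no vertices has $\delta=0$.

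The Gram matrix of a model in $\mathbb R^d$ lies in the low rank set
$$
\mathcal M_d=\{X\succeq0:\ \operatorname{rank}X\le d,\ X_{ii}=1\}
$$
and in the interior of the shifted orthant
$$
\mathcal N=\{X=X^T:\ S_{ij}(X_{ij}-\tau)\ge0\text{ for } i\ne j\}.
$$

Let $X$ be the Gram matrix of unit vectors $x_i\in\mathbb R^d$. Vectors $\dot x_i\perp x_i$ define a tangent vector $Z$ to $\mathcal M_d$ at $X$ by
$$
Z_{ij}=\langle\dot x_i,x_j\rangle+\langle x_i,\dot x_j\rangle .
$$
Let $X(t)\in\mathcal M_d$ be the Gram matrix of the normalizations of $x_i+t\dot x_i$. Since $\|x_i+t\dot x_i\|=1+O(t^2)$, we have $X(t)=X+tZ+O(t^2)$. Therefore $X(t)$ gives a $\tau$-model for small $t>0$, provided that
$$
X\in\mathcal N,\qquad S_{ij}Z_{ij}>0\ \text{ whenever } X_{ij}=\tau.\tag{2}
$$
For fixed $X$, this is a system of linear inequalities.

### 2.1 Extensions Based on Tangent Spaces

We add vertices in small groups. A *block* $Q$ is an ordered set of vertices of one of three kinds, each with a cost $e(Q)$.

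| Kind | Vertices | Induced edges | $e(Q)$ |
|---|---|---|---|
| B1 | $a_1$ | none | 1 |
| B2 | $a_1,a_2$ | $a_1a_2$ | 1 |
| B3 | $a_1,a_2,a_3,a_4$ | $a_1a_2$, $a_3a_4$, and possibly $a_2a_3$ | 3 |

For kinds B2 and B3, let $C(Q)$ be the set of vertices outside $Q$ whose neighbours in $Q$ are exactly the vertices in odd positions, or exactly those in even positions. For kind B1, put $C(Q)=\emptyset$.

To add $Q$, we use $e(Q)$ new coordinates and choose $X$ so that every entry between $Q$ and the old vertices equals $\tau$. We then solve (2). Moving the old vectors in the new coordinates handles every vertex outside $C(Q)$. Moving the new vectors in the old coordinates handles $C(Q)$.

**Algorithm 1** (Tangent space based extension)

*Input:* a graph $G$ with $N\ge1$ vertices and $\tau\in(0,1)$.

1. If $N=1$, return the only vertex as $o$.
2. If $G$ is bipartite, choose an independent set $I$ of size $\lceil N/2\rceil$ and a vertex $o\notin I$. Represent $I$ by signed coordinate vectors. Add the remaining vertices other than $o$ as blocks of kind B1.
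3. Otherwise choose $Q$ by Lemma 3.3 and run the algorithm on $G-Q$, with the threshold $\tau'$ of Appendix A.1. Add $Q$ by solving (2).

*Output:* a vertex $o$ and a $\tau$-model of $G-o$ in $\mathbb R^{f(N)}$.

## 3 The Dimension Analysis

Let $D(n,\alpha)$ be the least dimension containing $n$ unit vectors whose pairwise inner products are all less than $\alpha$. Signed coordinate vectors show that $D(n,\alpha)\le\lceil n/2\rceil$ for $\alpha>0$.

**Theorem 3.1.**

(i) *Every graph $G$ with $N\ge2$ vertices satisfies $\operatorname{sph}(G)\le f(N)$.*

(ii) *For $2\le m\le n$,*
$$
\operatorname{sph}(K_{m,n})=m-1+D\Big(n,\frac1{m+1}\Big).
$$
*In particular, $\operatorname{sph}(K_{n,n})=\lceil3n/2\rceil-1$.*

(iii) *Let $N\ge4$. If $N\not\equiv1\pmod4$, then $\operatorname{sph}(N)=f(N)$. Otherwise $f(N)-1\le\operatorname{sph}(N)\le f(N)$.*

The proof uses four lemmas. The first says when the tangent problem (2) can be solved.

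**Lemma 3.2.** *Let $Q$ be a block of $G$. If $\delta(G-Q)\le d$ and $|C(Q)|\le d$, then $\delta(G)\le d+e(Q)$.*

The second supplies a suitable block.

**Lemma 3.3.** *Every nonbipartite graph on $N$ vertices has a block $Q$ of kind B2 or B3 with $|Q|<N$ and $|C(Q)|\le f(N-|Q|)$.*

The third turns an arbitrary embedding of a complete bipartite graph into a spherical code.

**Lemma 3.4.** *Suppose that a complete bipartite graph, with at least two vertices on each side, has an embedding (1) in $\mathbb R^d$. Then its sides can be named $A$ and $B$ so that*
$$
d\ge|B|-1+D\Big(|A|,\frac1{|B|+1}\Big).
$$

Rankin [14] showed that $\mathbb R^d$ contains at most $2d$ unit vectors with pairwise nonpositive inner products. The last lemma gives the same bound when small positive inner products are allowed. I recall an asymptotic bound $(2+o(1))d$ of this type, due to Balla. It is not used here.

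**Lemma 3.5.** *If $2\le n\le m$, then $D\big(n,\frac1{m+1}\big)=\lceil n/2\rceil$.*

*Proof of Theorem 3.1.* (i) We show by induction that every graph on $N\ge1$ vertices has a vertex $o$ with
$$
\delta(G-o)\le f(N).\tag{3}
$$
This is clear for $N=1$.

Suppose that $N\ge2$ and $G$ is bipartite, and choose $I$ and $o$ as in Algorithm 1. Signed coordinate vectors give $\delta(G[I])\le\lceil|I|/2\rceil$. Repeated use of Lemma 3.2 for kind B1 gives
$$
\delta(G-o)\le\lceil|I|/2\rceil+N-1-|I|=N-1-\lfloor|I|/2\rfloor=f(N).
$$

If $G$ is not bipartite, take $Q$ from Lemma 3.3. By induction, $G-Q$ has a vertex $o$ with $\delta(G-Q-o)\le f(N-|Q|)$. Deleting $o$ does not enlarge $C(Q)$, so Lemma 3.2 applies to $G-o$. Since $f(N-2)+1\le f(N)$ and $f(N-4)+3=f(N)$, we obtain (3).

Now take a $\frac12$-model $(u_i)$ of $G-o$ in $\mathbb R^{f(N)}$. It satisfies (1), because $\|u_i-u_j\|^2=2-2\langle u_i,u_j\rangle$. Put $p_o=0$ and $p_i=(1-\varepsilon S_{io})u_i$. For small $\varepsilon>0$, these points satisfy (1) for $G$.

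(ii) Place the side of size $m$ at the vertices of a regular simplex in $\mathbb R^{m-1}$, centred at the origin, with edge length $1+\varepsilon$. Its squared circumradius is
$$
R^2=(1+\varepsilon)^2\,\frac{m-1}{2m}.
$$
In an orthogonal space of dimension $D(n,\frac1{m+1})$, take $n$ unit vectors with inner products less than $\frac1{m+1}$ and multiply them by $\sqrt{1-R^2}$. All distances between the two sides equal one. As $\varepsilon\to0$, each squared distance within the second side tends to a number greater than
$$
\frac{m+1}{m}\Big(1-\frac1{m+1}\Big)=1.
$$
Fixing a small $\varepsilon>0$ and then shrinking the configuration slightly proves the upper bound.

Conversely, Lemma 3.4 gives either the required lower bound or $d\ge n-1+D(m,\frac1{n+1})$. In the latter case Lemma 3.5 yields
$$
d\ge n-1+\lceil m/2\rceil\ge m-1+\lceil n/2\rceil\ge m-1+D\Big(n,\frac1{m+1}\Big).
$$
The value for $m=n$ follows from Lemma 3.5.

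(iii) We have $f(2n)=\lceil3n/2\rceil-1$, which settles even $N$. For odd $N$, use $\operatorname{sph}(N)\ge\operatorname{sph}(N-1)$ together with $f(4k+3)=f(4k+2)$ and $f(4k+1)=f(4k)+1$. ∎

## 4 Applications

### 4.1 Contact Dimension

The *contact dimension* $\operatorname{cd}(G)$ is defined like sphericity, except that adjacent points must be at distance exactly one. Shrinking shows that $\operatorname{cd}(G)\ge\operatorname{sph}(G)$. Before it is shrunk, the configuration in the proof of Theorem 3.1(ii) is a contact representation. This closes the gap left in [10].

**Corollary 4.1.** *For $2\le m\le n$, we have $\operatorname{cd}(K_{m,n})=\operatorname{sph}(K_{m,n})$. In particular, $\operatorname{cd}(K_{n,n})=\lceil3n/2\rceil-1$.*

### 4.2 Dot Product Dimension

The *dot product dimension* $\rho(G)$ is the least dimension containing vectors $u_i$, of arbitrary lengths, such that distinct $i,j$ are adjacent exactly when $\langle u_i,u_j\rangle\ge1$. Fiduccia, Scheinerman, Trenk and Zito [15] conjectured that $\rho(G)\le N/2$, and special classes are treated in [16]. The general upper bounds known to me are $(1-o(1))N$. The extension method improves these, although it does not prove the conjecture.

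**Proposition 4.2.** *Every graph on $N$ vertices satisfies $\rho(G)\le g(N):=\max\{\lfloor N/2\rfloor,\lfloor2N/3\rfloor-1\}$.*

*Proof.* We construct representations with strict inequalities by induction, allowing dimension zero.

If every triple of vertices spans zero or two edges, then $G$ is complete bipartite, possibly with an empty side. Let the smaller side have size $m$. Represent it by the coordinate vectors of $\mathbb R^m$ multiplied by $4m$, and give every other vertex the vector $\mathbf 1/(2m)$. If $m=0$, use zero vectors.

Otherwise some triple has $S_{ab}S_{bc}S_{ca}=1$. Put
$$
C_{ab}=\{i\ne a,b:\ S_{ia}S_{ib}S_{ab}=-1\}.
$$
The sets $C_{ab},C_{bc},C_{ca}$ avoid the triple, and no vertex lies in all three. We may therefore assume that $|C_{ab}|\le\lfloor2(N-3)/3\rfloor\le d:=g(N)-1$.

Since $g(N-2)\le d$, the graph $G-a-b$ has a strict representation $(u_i)$ in $\mathbb R^d$. Perturb it so that the $u_i$ with $i\in C_{ab}$ are linearly independent. Set
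$$
x_a=(\eta,1/t),\qquad x_b=(0,S_{ab}/t),\qquad x_i=(u_i,t\xi_i).
$$
For $i\in C_{ab}$, take $\xi_i=2S_{ab}S_{ib}$, and choose $\eta$ so that $\langle u_i,\eta\rangle+\xi_i=2S_{ia}$ for all these $i$. For the other $i$, take $\xi_i=LS_{ia}$ with $L$ large. All required inequalities then hold for small $t>0$. ∎

## 5 Conclusion

The maximum sphericity of an $N$-vertex graph is $3N/4+O(1)$, and balanced complete bipartite graphs are extremal for even $N\ge4$. Working in a tangent space reduces each step of the construction to linear inequalities.

One case is not settled exactly. For $N=4k+1$, the maximum is $3k-1$ or $3k$. By Theorem 3.1(ii) applied to $K_{2k,2k+1}$, it equals $3k$ if any $2k+1$ unit vectors in $\mathbb R^k$ include two with inner product at least $1/(2k+1)$. This is elementary for $k=1,2$. For general $k$, Lemma 3.5 gives only $1/(2k+2)$.

## Appendix A: Proofs of Lemmas 3.2–3.5

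### A.1 Proof of Lemma 3.2

Fix $\tau\in(0,1)$.

*The block.* We first give a $\tau$-model $(v_a)_{a\in Q}$ of $G[Q]$ in $\mathbb R^{e(Q)}$ and a vector $c$ such that
$$
\langle v_a,c\rangle=\tau\quad(a\in Q),\qquad\|c\|^2<\tau.\tag{4}
$$
For kinds B1 and B2, take $v_a=1$ and $c=\tau$. For kind B3, let $h=\sqrt{(2\tau+1)/3}$, so that $\tau<h^2<1$, and take
$$
v_a=\big(h,\sqrt{1-h^2}\cos\theta_a,\sqrt{1-h^2}\sin\theta_a\big),\qquad c=(\tau/h,0,0).
$$
Then (4) holds, and
$$
\langle v_a,v_b\rangle-\tau=(1-h^2)\big(\cos(\theta_a-\theta_b)+\tfrac12\big).
$$
Thus adjacency corresponds to an angular distance below $120^\circ$. Use the angles $0^\circ,70^\circ,140^\circ,210^\circ$ if $a_2a_3$ is an edge, and $0^\circ,40^\circ,180^\circ,220^\circ$ otherwise.

The linear dependencies of the vectors $v_a-\tau c$ are the multiples of one vector $\lambda\in\mathbb R^Q$. For B1 we have $\lambda=0$, and for B2 we have $\lambda=(1,-1)$. For B3 the four vectors have the same nonzero first coordinate, so $\lambda$ is the affine dependency of four points in cyclic order on a circle. Its entries are nonzero and alternate in sign, because the diagonals cross.

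*The base point.* Put $\kappa=\sqrt{1-\|c\|^2}$ and $\tau'=(\tau-\|c\|^2)/\kappa^2\in(0,1)$. Take a $\tau'$-model $(u_i)$ of $G-Q$ in $\mathbb R^d$. Since $|C(Q)|\le d$, a small perturbation makes the $u_i$ with $i\in C(Q)$ linearly independent. Define unit vectors in $\mathbb R^{d+e(Q)}$ by
$$
x_i=(\kappa u_i,c)\quad(i\notin Q),\qquad x_a=(0,v_a)\quad(a\in Q).
$$
We have $\langle x_i,x_j\rangle-\tau=\kappa^2(\langle u_i,u_j\rangle-\tau')$ and $\langle x_i,x_a\rangle=\tau$. Hence the Gram matrix lies in $\mathcal N$, with equality exactly at the pairs between $Q$ and $G-Q$.

*The tangent vector.* For $\xi_i\in\mathbb R^{e(Q)}$ and $\eta\in\mathbb R^d$, put
$$
\dot x_i=(0,\xi_i)-\langle\xi_i,c\rangle x_i,\qquad\dot x_a=(\lambda_a\eta,0).
$$
These are orthogonal to $x_i$ and $x_a$ respectively, and
$$
Z_{ia}=\langle\xi_i,v_a-\tau c\rangle+\kappa\lambda_a\langle u_i,\eta\rangle.
$$
As $\xi_i$ varies, the row $(Z_{ia})_{a\in Q}$ runs through the whole affine space
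$$
\{r\in\mathbb R^Q:\ \langle r,\lambda\rangle=\kappa\|\lambda\|^2\langle u_i,\eta\rangle\}.\tag{5}
$$
We need (5) to meet the open orthant $O_i=\{r: S_{ia}r_a>0\text{ for all }a\}$. For B1, the space (5) is all of $\mathbb R^Q$.

Consider B2 and B3. If $i\notin C(Q)$, the numbers $S_{ia}\lambda_a$ take both signs. Then $\langle r,\lambda\rangle$ takes every real value on $O_i$, so any $\eta$ will do. If $i\in C(Q)$, these numbers have a common sign $\epsilon_i$, and $\langle r,\lambda\rangle$ takes every value of that sign on $O_i$. By linear independence, we can choose $\eta$ with $\langle u_i,\eta\rangle=\epsilon_i$ for all $i\in C(Q)$.

The vectors $\xi_i$ can now be chosen separately so that (2) holds. This gives a $\tau$-model of $G$ in $\mathbb R^{d+e(Q)}$. ∎

### A.2 Proof of Lemma 3.3

Take a shortest odd cycle, which is induced. Say that a vertex off the cycle *separates* an edge of the cycle if it is adjacent to exactly one end. Each such vertex separates an even number of edges, so it fails to separate at least one.

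If the cycle is a triangle, consider its three edges as blocks. Each vertex off the triangle belongs to at most two of the sets $C(Q)$, and the vertices of the triangle belong to none. Hence some edge satisfies
$$
|C(Q)|\le\Big\lfloor\frac{2(N-3)}3\Big\rfloor=N-3-\Big\lfloor\frac{N-1}3\Big\rfloor\le N-3-\Big\lfloor\frac{N-1}4\Big\rfloor=f(N-2).
$$

If the cycle has length five, consider its five paths on four vertices. A vertex off the cycle belongs to $C(Q)$ only if it separates all three edges of $Q$. Every edge lies in three of the paths, so this happens for at most two of them. The fifth vertex of the cycle is adjacent to both ends of $Q$ and is not in $C(Q)$. Hence some path has $|C(Q)|\le2(N-5)/5$.

If the cycle has length at least seven, it contains two disjoint edges $a_1a_2$ and $a_3a_4$ with no edge between them. The blocks $(a_1,a_2,a_3,a_4)$ and $(a_1,a_2,a_4,a_3)$ have disjoint sets $C(Q)$.

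In the last two cases we obtain a block of kind B3 with $|C(Q)|\le\lfloor(N-4)/2\rfloor$. Finally, $\lfloor k/2\rfloor\le f(k)$ for every $k\ge1$. ∎

### A.3 Proof of Lemma 3.4

Inequalities between vectors are entrywise, and $M[T]$ denotes a principal submatrix. Let $s_i=1$ on one side and $s_i=-1$ on the other, and define
$$
M_{ij}=s_is_j\big(1-\|p_i-p_j\|^2\big).
$$
The matrix $M$ has unit diagonal and negative off-diagonal entries. Entries between the two sides lie in $[-1,0)$. Expanding the squared distances gives
$$
y^TMy=2\Big\|\sum_i s_iy_ip_i\Big\|^2\qquad\text{whenever } s^Ty=0.\tag{6}
$$

If $M[T]$ is positive definite, then $M[T]^{-1}$ is entrywise nonnegative. Indeed, $I-M[T]$ is nonnegative and has spectral radius below one by the Perron–Frobenius theorem, so the Neumann series applies.

*Step 1: naming the sides.* By the same theorem, the least eigenvalue $\mu$ of $M$ is simple and has a positive eigenvector $z$. Replacing $s$ by $-s$ does not change $M$, so assume that $s^Tz\ge0$. Let $A=\{i:s_i=1\}$, $B=\{i:s_i=-1\}$ and $m=|B|$. We claim that
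$$
y\ge0,\quad s^Ty<0\quad\Longrightarrow\quad y^TMy>0.\tag{7}
$$

If $\mu\ge0$, then $M$ is positive semidefinite and its form can vanish only on multiples of $z$, so (7) follows. If $\mu<0$, then (6) forces $s^Tz>0$. Choose $t>0$ with $s^T(y+tz)=0$. Then
$$
0\le(y+tz)^TM(y+tz)=y^TMy+\mu\big(2t\,z^Ty+t^2\|z\|^2\big)<y^TMy.
$$
This proves (7). Since $y^TMy\ge|y|^TM|y|$ for every $y$, it follows that $M[B]$ is positive definite.

*Step 2: pivoting.* Call $T\supseteq B$ *admissible* if $M[T]$ is positive definite and there is a vector $x\ge0$, supported on $T$, such that
$$
\sigma:=s+Mx
$$
vanishes on $T$. The set $B$ is admissible, with $x_B=M[B]^{-1}\mathbf 1$. Fix a maximal admissible set $T$, with its vectors $x$ and $\sigma$. We claim that $\sigma\ge0$.

Suppose that $\sigma_j<0$, so that $j\notin T$. Define $h\ge0$ by $h_j=1$ and $h_T=-M[T]^{-1}M_{Tj}$, with zeros elsewhere. Both $Mh$ and $\sigma$ vanish on $T$, so
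$$
s^Th=h^T\sigma-h^TMx=\sigma_j<0.
$$
By (7), $(Mh)_j=h^TMh>0$. This number is the Schur complement of $M[T]$ in $M[T\cup\{j\}]$, so the latter matrix is positive definite. The vector $x-\sigma_jh/(Mh)_j\ge0$ now shows that $T\cup\{j\}$ is admissible, a contradiction.

Put $\gamma=x^TMx=-s^Tx$. We have $\mathbf 1_B^TMx=m$ and $0<\mathbf 1_B^TM\mathbf 1_B\le m$. The Cauchy–Schwarz inequality for $M[T]$ gives $m^2\le m\gamma$, that is,
$$
\gamma\ge m.\tag{8}
$$

*Step 3: a Gram matrix of low rank.* Let $Y=M+\sigma\sigma^T/\gamma$. For any $y$, the vector $\tilde y=y+(s^Ty/\gamma)x$ is orthogonal to $s$. Using $\sigma^Ty=s^Ty+x^TMy$, we find
$$
y^TYy=\tilde y^TM\tilde y+(x^TMy)^2/\gamma.
$$
By (6), this is a sum of $d+1$ squares of linear forms in $y$. Hence $Y\succeq0$ and $\operatorname{rank}Y\le d+1$.

Since $\sigma$ vanishes on $B$, the rows of $Y$ and $M$ indexed by $B$ agree. The Schur complement $X$ of $Y[B]$ in $Y$ is therefore positive semidefinite, has rank at most $d+1-m$, and has entries
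$$
X_{ij}=M'_{ij}+\frac{\sigma_i\sigma_j}{\gamma},\qquad M'_{ij}=M_{ij}-w_i^TM[B]^{-1}w_j\qquad(i,j\in A).
$$
Here $w_i=-M_{Bi}$ satisfies $0\le w_i\le\mathbf 1$. In particular, $M'_{ij}<0$ for $i\ne j$.

*Step 4: the inner products.* We show that
$$
\sigma_i^2\le M'_{ii}\qquad(i\in A).\tag{9}
$$
If $i\in T$, then $\sigma_i=0$, and $M'_{ii}>0$ because $M[T]$ is positive definite.

Let $i\notin T$, so that $x_i=0$. From $(Mx)_B=\mathbf 1$ we get $M[B]x_B\ge\mathbf 1\ge w_i$, and hence $x_B\ge M[B]^{-1}w_i$. Therefore
$$
0\le\sigma_i\le1-w_i^Tx_B\le1-w_i^TM[B]^{-1}w_i=M'_{ii}\le1,
$$
which proves (9).

It follows that $X_{ii}\ge\sigma_i^2(\gamma+1)/\gamma$. Moreover, $X_{ii}>0$ even when $\sigma_i=0$. In that case $X_{ij}=M'_{ij}\ne0$ for any other $j\in A$, and $X$ is positive semidefinite. For $i\ne j$, (8) now gives
$$
X_{ij}<\frac{\sigma_i\sigma_j}{\gamma}\le\frac{\sqrt{X_{ii}X_{jj}}}{\gamma+1}\le\frac{\sqrt{X_{ii}X_{jj}}}{m+1}.
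$$
After normalization, $X$ is the Gram matrix of $|A|$ unit vectors in $\mathbb R^{d+1-m}$ with pairwise inner products less than $1/(m+1)$. ∎

### A.4 Proof of Lemma 3.5

Only the lower bound needs proof. Put $\alpha=1/(m+1)$, and let $X$ be the Gram matrix of $n$ unit vectors with pairwise inner products less than $\alpha$. Then
$$
X=(1-\alpha)\Big(I-W+\frac1m\mathbf 1\mathbf 1^T\Big),
$$
where $W_{ii}=0$ and $W_{ij}=(\alpha-X_{ij})/(1-\alpha)>0$ for $i\ne j$.

Let $z$ be the positive unit eigenvector of $W$, with eigenvalue $\beta$. From $z^TXz\ge0$ we obtain
$$
\beta\le1+(\mathbf 1^Tz)^2/m\le1+n/m\le2.
$$

Partition the indices into two sets so that the total weight $z_iz_jW_{ij}$ of the pairs split by the partition is maximal. Let $T$ be a part with $|T|\ge n/2$. Moving one index cannot increase this weight, so
$$
\sum_{j\in T}W_{ij}z_j\le\tfrac12\beta z_i\le z_i\qquad(i\in T).
$$
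For a nonzero vector $y$ supported on $T$,
$$
y^T(I-W)y=\sum_{\substack{i<j\\ i,j\in T}}W_{ij}z_iz_j\Big(\frac{y_i}{z_i}-\frac{y_j}{z_j}\Big)^2+\sum_{i\in T}\Big(z_i-\sum_{j\in T}W_{ij}z_j\Big)\frac{y_i^2}{z_i}\ \ge\ 0.
$$
Equality requires $y_T$ to be a multiple of $z_T$, and then $\mathbf 1^Ty\ne0$. In every case $y^TXy>0$. Thus $X[T]$ is positive definite, and $\operatorname{rank}X\ge|T|\ge\lceil n/2\rceil$. ∎
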